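# Robust Partial Coverage Has a Critical Radius: Sharp Lower Bounds for KL-Robust Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchet, Lu, Zhang and Zhong (2023) proved that doubly pessimistic policy optimization has error of order $H^2\sqrt{C^\star\log|\mathcal P_{\rm M}|/n}$ in robust offline reinforcement learning. Here $C^\star$ is their robust partial coverage coefficient and $\mathcal P_{\rm M}$ is a realizable model class. We determine when the model class is needed for KL robust sets of radius $\rho$. The answer involves a universal constant,
$$\rho_c=\max_{0<q<1}\big\{q\log(1/q)-(1-q)\log(1+q)\big\}=0.1792\ldots$$
Suppose that the data do not oversample the optimal policy, as with expert data, or that they robustly cover all policies. For $\rho>\rho_c$, robust coverage forces a uniform lower bound on the data distribution. A learner with no model class then needs $C^{\kappa(\rho)+o(1)}$ trajectories, where $C$ is the coverage coefficient, and we identify the exact exponent $\kappa(\rho)$. For $\rho<\rho_c$, the coefficient can stay constant on exponentially many states, and $\log|\mathcal P_{\rm M}|$ is unavoidable. For arbitrary behavior policies, we show at every radius that the bound of Blanchet et al. is sharp jointly in $H$, $C^\star$, $\log|\mathcal P_{\rm M}|$ and $n$, up to powers of $\log H$. The hard instances are expander walks whose steps are chosen by bias-resistant selection procedures.

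## 1 Introduction

Robust offline reinforcement learning (RL) uses logged trajectories from a nominal environment to find a policy that performs well in all nearby environments. Blanchet et al. (2023) gave a general theory for this problem. Their algorithm $\texttt{P}^2\texttt{MPO}$ replaces the number of states by the complexity of a model class. It also replaces a uniformly lower bounded data distribution by *robust partial coverage*: under every allowed perturbation, the occupancy of the optimal policy must have bounded second moment relative to the data.

In non-robust RL, the factor $\log|\mathcal P_{\rm M}|$ is easily seen to be necessary. One branches uniformly into $N$ states and hides one bit at each. This construction fails under robust coverage, for both robust sets that Blanchet et al. analyze.

- With total variation balls of radius $\rho\le1$, the adversary can put mass $\rho$ on any state. Every state then needs data mass $\rho^2/C^\star$, so there are at most $C^\star/\rho^2$ states.
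- With KL balls, the adversary can raise the probability of any one branch from $1/N$ to about $\rho/\log N$. This forces $C^\star\gtrsim \rho^2N/\log^2N$. For the same reason, a non-atomic first transition gives $C^\star=\infty$.

The coverage assumption may therefore exclude the large state spaces that the model class is meant to handle. This raises two questions.

> **Q1:** *Can KL-robust coverage hold with a small coefficient when the optimal policy spreads over very many states?*
>
> **Q2:** *When can $\log|\mathcal P_{\rm M}|$ be removed from the guarantee, and at what price in the coverage coefficient?*

### 1.1 Our Contributions

- **A critical radius.** If $\rho>\rho_c$, robust partial coverage alone confines most of the nominal occupancy of the optimal policy to $O((C^\star)^{\kappa})$ states. If $\rho<\rho_c$, this occupancy can be uniform on $e^{\Omega(H)}$ states while all policies are robustly covered with a constant coefficient (Theorems 3.1 and 3.3).

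- **The exact price of dropping the model class.** For data that do not oversample the optimal policy, and under all-policy coverage, polynomial sample complexity without a model class is possible if and only if $\rho>\rho_c$. The optimal exponent of the coverage coefficient is $\kappa(\rho)$ (Corollary 3.4).

- **Sharpness of double pessimism.** Under robust partial coverage alone, the rate $H^2\sqrt{C^\star\log|\mathcal P_{\rm M}|/n}$ cannot be improved by more than powers of $\log H$, at any radius. This holds even when $\log|\mathcal P_{\rm M}|$ is nearly exponential in $H$ and $C^\star\le H^2$ (Theorem 3.5).

| Radius | No oversampling, or all-policy coverage, with coefficient $C$ | Arbitrary behavior policy, $C^\star\le H^2$ |
|---|---|---|
| $\rho<\rho_c$ | $e^{\Omega(H)}$ already for $C=O(1)$ | $e^{\Omega(H/\log^3H)}$ |
| $\rho=\rho_c$ | superpolynomial in $C$ | $e^{\Omega(H/\log^3H)}$ |
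| $\rho>\rho_c$ | $C^{\kappa(\rho)+o(1)}$, necessary and sufficient | $e^{\Omega(H/\log^3H)}$ |

*Table 1. Trajectories needed without a model class. Polynomial factors in the horizon, the inverse accuracy and the inverse smallest positive transition probability are omitted.*

### 1.2 Related Works

**Robust RL.** Zhou et al. (2021) study tabular KL-robust offline RL with uniformly lower bounded data. Shi and Chi (2022) give upper and lower bounds under a clipped single-policy coefficient. For generative models, Shi et al. (2023) treat total variation and $\chi^2$ balls, and Wang et al. (2026) give nearly matching bounds for KL balls. These bounds are stated in terms of the number of states. They do not address how many states the coefficient of Blanchet et al. permits, which is the obstacle to proving that $\log|\mathcal P_{\rm M}|$ is necessary. Xi and Xie (2026) prove sharp horizon lower bounds for non-robust offline RL with value classes, where this obstacle does not arise. The algorithm in Theorem 3.2 is the pessimistic value iteration of Shi and Chi. What is new there is the bound on the number of relevant states.

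**Adversarial random walks.** Bounded robust coverage asks the state to be a deterministic *condenser* of adversarially biased randomness. Doron, Moshkovitz, Oh and Zuckerman (2023, 2025) showed that walks on lossless expanders condense Chor–Goldreich sources, including sources with only a conditional Shannon entropy guarantee. Goodman, Li and Zuckerman (2024) treat long blocks. We take from Doron et al. the idea of tracking an $\ell^r$ norm along an expander walk. Our additional tasks are to control the second moment at every intermediate step and to reach the exact critical radius.

Our two selection procedures adapt classical ideas. One is the iterated shrinking of a candidate set (Goldreich, Goldwasser and Linial, 1998; Sanghvi and Vadhan, 2005). The other is the tribes function (Ben-Or and Linial, 1985).

**Boosting probabilities.** Bounds that raise a probability $p$ to a power of $p$ are known for $\varepsilon$-biased walks (Azar et al., 1996; Haslegrave, Sauerwald and Sylvester, 2022). We use the power-mean induction of the latter. Our one-step inequality compares the entropic value-at-risk with an $L^p$ norm, a type of comparison studied by Ahmadi-Javid and Pichler (2017). We prove the form we need.

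### 1.3 Notations

Logarithms are natural unless a base is shown, and $[D]=\{1,\dots,D\}$. We write $\mathrm{kl}(q\|p)$ for the KL divergence between Bernoulli laws. For a distribution $P$ and a function $V$, let
$$\mathbb B(P)=\{Q:D_{\rm KL}(Q\|P)\le\rho\},\qquad \sigma_P(V)=\min_{Q\in\mathbb B(P)}\mathbb E_QV .$$

## 2 Preliminaries on KL-Robust Offline RL

### 2.1 The Model and the Coverage Coefficients

We consider an episodic MDP with horizon $H$, fixed initial state $s_1$, known rewards $R_h\in[0,1]$ and unknown nominal kernels $P^\star=\{P_h^\star\}$. The state and action spaces are finite but arbitrarily large. We let $p_{\min}$ be a known lower bound on all positive nominal transition probabilities.

A *perturbation* $Q$ replaces each row $P^\star_h(\cdot|s,a)$ by a member of its ball, separately for each $(h,s,a)$. We use the same word for Markov chains. A perturbation cannot enlarge the support of a row.

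The robust value $V_h^\pi(s)$ of a Markov policy is its smallest expected return over perturbations. It satisfies the robust Bellman equation (Iyengar, 2005):
$$V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}\big[R_h(s,a)+\sigma_{P_h^\star(\cdot|s,a)}(V^\pi_{h+1})\big].$$
Each instance comes with a deterministic optimal policy $\pi^\star$, and $\mathrm{SubOpt}(\pi)=V_1^{\pi^\star}(s_1)-V_1^\pi(s_1)$.

The learner sees $n$ independent nominal trajectories of a behavior policy $\pi^{\rm b}$. It returns a Markov policy $\hat\pi$, which may be stochastic. Let $d^\pi_{Q,h}$ be the step-$h$ occupancy of $\pi$ under $Q$, and let $\mu_h=d^{\pi^{\rm b}}_{P^\star,h}$. Define
$$C^\pi=\max_h\sup_Q\sum_{s,a}\frac{d^\pi_{Q,h}(s,a)^2}{\mu_h(s,a)},\qquad C^\star=C^{\pi^\star},\qquad C^{\rm all}=\sup_\pi C^\pi .$$
Here $C^\star$ is the robust partial coverage coefficient of Blanchet et al. The coefficient $C^{\rm all}$ is their robust unilateral coverage coefficient for a game with one player.

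We also use the *oversampling ratio*
$$B=\max\Big\{\frac{\mu_h(s,\pi_h^\star(s))}{d^{\pi^\star}_{P^\star,h}(s)}\ :\ d^{\pi^\star}_{P^\star,h}(s)>0\Big\}.$$
Expert data, meaning $\pi^{\rm b}=\pi^\star$, have $B=1$. The ratio is large only if the behavior policy reaches some of the optimal policy's states much more often than the optimal policy does.

### 2.2 The Benchmark Guarantee

Let $\mathcal P_{\rm M}$ be a finite class that contains every $P_h^\star$ and whose positive entries are at least $p_{\min}$. The analysis of Blanchet et al. shows that, with probability at least $1-2\delta$, the output of $\texttt{P}^2\texttt{MPO}$ satisfies
$$\mathrm{SubOpt}(\hat\pi)\lesssim\frac{H^2}{p_{\min}\min\{1,\rho\}}\sqrt{\frac{C^\star\log(H|\mathcal P_{\rm M}|/\delta)}{n}}. \tag{2.1}$$
Their KL corollary has a different prefactor and assumes a lower bound on a dual variable. Appendix B.1 derives the form (2.1), which we use only for comparison.

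### 2.3 The Critical Radius

The largest probability to which one step can raise an event of probability $p$ is
$$\varphi(p)=\max\{q\in[0,1]:\mathrm{kl}(q\|p)\le\rho\}.$$
Define
$$\beta=\sup_{0<p<1}\frac{\log\varphi(p)}{\log p},\qquad \rho_c=\max_{0<q<1}\mathrm{kl}(q\|q^2).$$
Thus $\beta$ is the least exponent such that $\varphi(p)\ge p^\beta$ for all $p$. Lemma A.1 shows that $0<\beta<1$ and that $\beta-\frac12$ has the sign of $\rho_c-\rho$. For $\rho>\rho_c$, set
$$\kappa=\kappa(\rho)=\frac1{1-2\beta}.$$
Numerically, $\kappa(0.49)\approx3$ and $\kappa(0.84)\approx2$.

## 3 When Is a Model Class Needed? A Threshold and Matching Bounds

### 3.1 Above the Critical Radius

**Theorem 3.1 (Robust coverage limits the state space).** *Let $\rho>\rho_c$. At every step $h$ the following hold, provided the coefficient involved is finite.*

1. *We have $\sum_s d^{\pi^\star}_{P^\star,h}(s)^{2\beta}\le C^\star$. Hence at most $(C^\star/\varepsilon)^\kappa$ states carry all but $\varepsilon$ of this occupancy.*
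2. *Every state that $\pi^\star$ can reach at step $h$ satisfies $\mu_h(s,\pi^\star_h(s))\ge (C^\star)^{-\kappa}B^{1-\kappa}$.*
3. *Every state that some policy can reach at step $h$ satisfies $\mu_h(s,a)\ge(C^{\rm all})^{-\kappa}$ for all $a$.*

The proof is in Appendix A.

None of these bounds involves $H$, $p_{\min}$ or the number of states. Parts 2 and 3 turn a second-moment condition into a uniform lower bound on the data. Tabular learning is then enough.

**Theorem 3.2 (Learning without a model class).** *Let $\rho>\rho_c$ and $M=\min\{(C^\star)^\kappa B^{\kappa-1},(C^{\rm all})^\kappa\}$. There is a learner, given neither a model class nor $M$, such that with probability at least $1-\delta$,*
$$\mathrm{SubOpt}(\hat\pi)\le 60H^2\sqrt{\frac{M\log\big(4nH/(p_{\min}\delta)\big)}{p_{\min}\,n}} .$$

The proof is in Appendix B.2.

### 3.2 Matching Lower Bounds

A *hard family* is a finite set of instances with three actions that share their state space, rewards and behavior policy. The learner knows the family. We let $\mathcal P_{\rm M}$ be the set of one-step kernels occurring in it. The *risk* of the family is the infimum over learners of the largest value of $\mathbb E\,\mathrm{SubOpt}(\hat\pi)$ over its instances.

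**Theorem 3.3 (Lower bound without oversampling).** *Let $\rho>0$, and let $0<\alpha\le\frac12$ satisfy $\alpha<\beta$. There is a constant $A=A(\rho,\alpha)$ with the following property. For all integers $T,n\ge1$ and $H\ge AT$, and all $K\ge3$, put $N=2^T$. Then there is a hard family with*
$$|\mathcal P_{\rm M}|\le H2^N,\qquad p_{\min}\ge 1/A,\qquad B\le1,\qquad C^\star\le C^{\rm all}\le AKN^{1-2\alpha},$$
*whose risk is at least*
$$\frac HA\min\Big\{1,\sqrt{\frac{KN}{n}}\Big\}.$$
*At one step, the nominal occupancy of $\pi^\star$ is uniform on $N$ states.*

The proof is in Appendix D.2.

For $\rho<\rho_c$ we may take $\alpha=\frac12$. Then $C^{\rm all}=O(K)$, and the factor $\sqrt{C^\star\log|\mathcal P_{\rm M}|/n}$ is necessary for $\log|\mathcal P_{\rm M}|$ as large as $e^{\Omega(H)}$. For $\rho>\rho_c$, letting $\alpha$ approach $\beta$ shows that the exponent $\kappa$ is optimal in each part of Theorem 3.1.

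Call $\gamma\ge0$ *attainable* if there are a polynomial $F$ and a learner with no model class such that
$$n\ge(C^\star)^\gamma F(H,1/p_{\min},1/\varepsilon)\quad\Longrightarrow\quad\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\varepsilon$$
for every target $\varepsilon\in(0,1)$ and every instance with $B\le1$.

**Corollary 3.4 (Exact exponent).** *If $0<\rho\le\rho_c$, no exponent is attainable. If $\rho>\rho_c$, the infimum of the attainable exponents is $\kappa(\rho)$. Both statements also hold with $C^{\rm all}$ in place of $C^\star$ and no restriction on $B$.*

*Proof.* For $\rho>\rho_c$, Theorem 3.2 with $\delta=\varepsilon/(2H)$ attains every $\gamma>\kappa$.

Conversely, apply Theorem 3.3 with $K=3$, $H=\lceil AT\rceil$ and $n=N$. The risk is at least $1$, while $H=O(\log N)$ and $C^{\rm all}=O(N^{1-2\alpha})$. Letting $T\to\infty$ shows that any attainable $\gamma$ satisfies $\gamma(1-2\alpha)\ge1$. Now let $\alpha\uparrow\min\{\beta,\frac12\}$. ∎

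### 3.3 Arbitrary Behavior Policies

The next theorem uses only the coverage assumption of Blanchet et al.

**Theorem 3.5 (Sharpness at every radius).** *For every $\rho>0$ there are $c,H_0>0$ with the following property. Let $H\ge H_0$, $C\ge H^2$, $n\ge1$, and $N=2^T$ for an integer $1\le T\le H/\log^3H$. Then there is a hard family with $|\mathcal P_{\rm M}|\le H2^N$, $p_{\min}\ge c$ and $C^\star\le C$, whose risk is at least*
$$c\,\min\Big\{1,\ \frac{H^2}{\log^8H}\sqrt{\frac{CN}{n}}\Big\}.$$

The proof is in Appendix D.3.

Since $\log(H|\mathcal P_{\rm M}|)\le N+2\log H$, this matches (2.1) up to powers of $\log H$ whenever the target error is below a constant. It also shows that the dependence on $B$ in Theorem 3.2 cannot be dropped.

## 4 Markov Chains That No Perturbation Can Concentrate

The hard instances must spread over many states even though an adversary biases every random choice. We first build a small device that picks one of $D$ labels. We then use the labels to drive an expander walk.

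### 4.1 Examples of Selectors

**Definition 4.1.** A *selector* is a finite layered Markov chain with one initial state and last layer contained in $[D]\cup\{\bot\}$. It is *$m$-fair* if, under every perturbation, each $j\in[D]$ is output with probability at most $m$.

We will need $m\ll D^{-\alpha}$. A single uniform draw is far from this, since it has $m\approx\rho/\log D$.

**Example 4.2 (Elimination).** Let $0<\alpha<\beta$, and choose $p\in(0,1)$ with $\varphi(p)<p^\alpha$. Put $n_0=1$, $n_i=\lceil n_{i-1}/p\rceil$ and $D=n_k$. Start from the set $[D]$. Repeatedly replace the current set, of size $n_i$, by a uniformly random subset of size $n_{i-1}$. After $k$ rounds, output the remaining element.

In each round a given element survives with nominal probability at most $p$. Its perturbed survival probability is therefore at most $\varphi(p)$, by Lemma A.1. So the selector is $m$-fair with $m=\varphi(p)^k$. Since $D\le\sum_{i=0}^kp^{-i}\le p^{-k}/(1-p)$,
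$$mD^\alpha\le(1-p)^{-\alpha}\big(\varphi(p)/p^\alpha\big)^k\longrightarrow0\qquad(k\to\infty). \tag{4.1}$$
This selector never outputs $\bot$.

**Example 4.3 (Waiting).** Let $p_0\in(0,\frac12)$ solve $\mathrm{kl}(\frac12\|p_0)=\rho$, so that $\varphi(p_0)=\frac12$. A *coin* is a transition that shows heads with nominal probability $p_0$. Run $D$ trials of $w$ coins each. Output the index of the first trial that is all heads, or $\bot$ if there is none.

The state records the output if it is already known. Otherwise it records whether the current trial has shown a tail. Each layer thus has at most $D+2$ states. At every radius the selector is $2^{-w}$-fair. Under the perturbation that makes all coins fair, it outputs $\bot$ with probability at most $\exp(-D2^{-w})$.

### 4.2 The Walk

Fix a selector and, for each $t\ge0$, permutations $\tau_{t,1},\dots,\tau_{t,D}$ of $\{0,1\}^t$. The *walk* starts from the empty string and proceeds in stages. Stage $t$ begins at a string $u\in\{0,1\}^t$ and runs the selector while keeping $u$ in the state.

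- If the output is $j\in[D]$, one more transition replaces $u$ by $\tau_{t,j}(u)$ followed by a fair random bit.
- If the output is $\bot$, the walk stops.

Let $x_t(u)$ be the probability that stage $t$ begins at $u$.

**Proposition 4.4 (Norm bound).** *Let $\alpha\in(0,1)$ and $r=1/(1-\alpha)$. Suppose the selector is $m$-fair, with $(4m)^\alpha\le\frac18$ and $mD^\alpha\le\frac1{32}$. Then the permutations can be chosen so that, under every perturbation and for every $t$,*
$$\|x_t\|_{r}\le24D^3\,2^{-\alpha t}.$$

**Proposition 4.5 (A spreading chain).** *Let $0<\alpha<\beta$ and $r=1/(1-\alpha)$. There is $A_0=A_0(\rho,\alpha)$ such that, for every $T\ge1$, some Markov chain with one initial state has the following properties.*

1. *It has at most $A_0T$ transitions, and its positive transition probabilities are at least $1/A_0$.*
2. *Its nominal final law is uniform on $\{0,1\}^T$.*
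3. *At every step, its nominal law $d_P$ and any perturbed law $d_Q$ satisfy $\|d_Q/d_P\|_{L^r(d_P)}\le A_0$. If $\alpha\le\frac12$, they also satisfy $\sum_sd_Q(s)^2/d_P(s)\le A_02^{(1-2\alpha)T}$.*

Both propositions are proved in Appendix C.

## 5 Discussions

### 5.1 Other Moments

The value $0.1792\ldots$ belongs to the second moment. For expert data, consider instead
$$C_r=\max_h\sup_Q\big\|d^{\pi^\star}_{Q,h}/\mu_h\big\|_{L^r(\mu_h)},\qquad \alpha=1-1/r .$$
If $\beta<\alpha$, Lemma A.3 shows that each reachable state of nominal mass $p$ satisfies $p^{\beta-\alpha}\le C_r$. Each step then has at most $C_r^{1/(\alpha-\beta)}$ states reachable by $\pi^\star$. If $\beta>\alpha$, Proposition 4.5 keeps $C_r$ bounded on arbitrarily many states.

The critical radius for the $r$-th moment is therefore $\max_p\mathrm{kl}(p^{1-1/r}\|p)$. For $r=\infty$ it is zero. So the use of a second moment by Blanchet et al., in place of a bounded density ratio, is what allows expert data to cover large state spaces.

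### 5.2 Scope of the Results

Theorems 3.1 and 3.2 need the fixed initial state. An initial distribution that the adversary cannot perturb would supply many states at no cost in coverage. The constants in our lower bounds depend on $\rho$, and on $\alpha$ where it appears, and we have not optimized them. We do not claim that the dependence of Theorem 3.2 on $H$, on $p_{\min}$ or on large $B$ is optimal.

## Appendix A. Proof of Theorem 3.1

**Lemma A.1 (Properties of $\varphi$).**

1. *The function $\varphi$ is concave and nondecreasing. If $P(E)\le p$ and $Q\in\mathbb B(P)$, then $Q(E)\le\varphi(p)$.*
2. *We have $0<\beta<1$, and $\beta-\frac12$ has the sign of $\rho_c-\rho$.*
3. *For $0<\Delta<p_0$, we have $\varphi(p_0)-\varphi(p_0-\Delta)\ge\Delta/2$.*

*Proof.* Concavity follows from the joint convexity of $\mathrm{kl}$. A concave function that is maximal at its right endpoint is nondecreasing. The data processing inequality gives the bound on $Q(E)$. This proves part 1.

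For part 2, note that $\mathrm{kl}(q\|p)\le q\log(1/p)$ when $q\ge p$. Hence $\varphi(p)\ge\min\{1,\rho/\log(1/p)\}$. The continuous function $\log\varphi(p)/\log p$ therefore tends to $0$ as $p\to0$. It vanishes for $p\ge e^{-\rho}$. For $p<e^{-\rho}$ it lies in $(0,1)$, because $p<\varphi(p)<1$. So its supremum $\beta$ is attained and lies in $(0,1)$.

It follows that $\beta>\frac12$ exactly when $\mathrm{kl}(\sqrt p\|p)>\rho$ for some $p$. Likewise, $\beta<\frac12$ exactly when $\mathrm{kl}(\sqrt p\|p)<\rho$ for all $p$. These conditions say $\rho<\rho_c$ and $\rho>\rho_c$ respectively.

For part 3, concavity bounds the slope on $[p_0-\Delta,p_0]$ from below by $(\varphi(1)-\varphi(p_0))/(1-p_0)\ge\frac12$. ∎

The next lemma extends the inequality $\varphi(p)\ge p^\beta$ from indicators to all nonnegative variables.

**Lemma A.2 (One-step boosting).** *For every distribution $P$ on a finite set and every $X\ge0$,*
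$$\max_{Q\in\mathbb B(P)}\mathbb E_QX^\beta\ge(\mathbb E_PX)^\beta .$$

*Proof.* By scaling, assume $\mathbb E_PX=1$. KL duality (Hu and Hong, 2013) states that
$$\max_{Q\in\mathbb B(P)}\mathbb E_QY=\inf_{t>0}\frac{\rho+\log\mathbb E_Pe^{tY}}{t}.$$
So it suffices to show $\mathbb E_P\psi(X)\ge e^{t-\rho}$ for each $t>0$, where $\psi(x)=\exp(tx^\beta)$.

The ratio $(\psi(x)-1)/x$ tends to infinity at both ends of $(0,\infty)$. Let it attain its minimum $a$ at $x_0$. Then $\psi(x)\ge1+ax$ with equality at $x_0$, so $\psi'(x_0)=a$ and $\psi''(x_0)\ge0$. The sign of $\psi''(x)$ is that of the increasing function $t\beta x^\beta-(1-\beta)$. Thus $\psi$ is convex on $[x_0,\infty)$.

Let $\tilde\psi$ equal $1+ax$ on $[0,x_0]$ and $\psi$ on $[x_0,\infty)$. This function is convex and at most $\psi$. Jensen's inequality gives $\mathbb E_P\psi(X)\ge\tilde\psi(1)$.

If $x_0\le1$, then $\tilde\psi(1)=e^t$ and we are done. Otherwise put $p=1/x_0$ and $q=p^\beta$. By concavity of the logarithm,
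$$\log\tilde\psi(1)=\log\big(1-p+pe^{t/q}\big)\ge(1-q)\log\frac{1-p}{1-q}+q\log\frac{pe^{t/q}}{q}=t-\mathrm{kl}(q\|p).$$
Since $p\le q\le\varphi(p)$, we have $\mathrm{kl}(q\|p)\le\rho$. ∎

**Lemma A.3 (Multi-step boosting).** *For every deterministic policy $\pi$, step $h$ and state $s$, some perturbation $Q$ satisfies $d^\pi_{Q,h}(s)\ge d^\pi_{P^\star,h}(s)^\beta$.*

*Proof.* Let $f_i(y)$ be the nominal probability that $\pi$, started from $y$ at step $i$, is at $s$ at step $h$. For $i<h$, Lemma A.2 provides a row $Q_i(\cdot|y,\pi_i(y))$ in the ball under which the mean of $f_{i+1}^\beta$ is at least $f_i(y)^\beta$. Together these rows form a perturbation. Under it, $\mathbb E f_i(s_i)^\beta$ is nondecreasing in $i$. Since $f_h$ is the indicator of $s$, the claim follows. ∎

*Proof of Theorem 3.1.* Keep one term of the sum that defines $C^\pi$ and apply Lemma A.3. For every deterministic $\pi$, this gives
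$$d^\pi_{P^\star,h}(s)^{2\beta}\le C^\pi\,\mu_h(s,\pi_h(s)). \tag{A.1}$$

For part 1, sum (A.1) over $s$ with $\pi=\pi^\star$. The states of mass at most $\zeta$ then have total mass at most $C^\star\zeta^{1-2\beta}$. There are at most $1/\zeta$ other states. Take $\zeta=(\varepsilon/C^\star)^\kappa$.

For part 2, put $x=\mu_h(s,\pi_h^\star(s))$, which is positive by (A.1). The definition of $B$ and (A.1) give $(x/B)^{2\beta}\le C^\star x$. Rearrange, using $2\beta\kappa=\kappa-1$.

For part 3, choose a deterministic $\pi$ that maximizes the nominal probability of being at $s$ at step $h$ and has $\pi_h(s)=a$. Put $x=\mu_h(s,a)$. Then $d^\pi_{P^\star,h}(s)$ is positive and at least $x$. So (A.1) gives $x>0$ and $x^{2\beta}\le C^{\rm all}x$. ∎

## Appendix B. Proofs of the Upper Bounds

### B.1 Sensitivity of the Robust Backup

**Lemma B.1.** *Suppose $e^{-\eta}P\le P'\le e^\eta P$ and $0\le V\le H$. Then $|\sigma_P(V)-\sigma_{P'}(V)|\le H\eta/\rho$.*

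*Proof.* Let $Q$ attain $\sigma_P(V)$. Then $D_{\rm KL}(Q\|P')\le\rho+\eta$. With $t=\eta/(\rho+\eta)$, convexity gives $(1-t)Q+tP'\in\mathbb B(P')$. Hence $\sigma_{P'}(V)\le\sigma_P(V)+tH$. The reverse inequality is symmetric. ∎

*Derivation of (2.1).* Suppose $P$ and $P'$ have positive entries at least $p_{\min}$, and put $\eta=\|P-P'\|_1/p_{\min}$. If $\eta<1$, their supports agree and Lemma B.1 applies. Otherwise we use the trivial bound $H$. In both cases,
$$|\sigma_P(V)-\sigma_{P'}(V)|\le\frac{H\|P-P'\|_1}{p_{\min}\min\{1,\rho\}}.$$

We combine this with two results of Blanchet et al., each holding with high probability.

- Their maximum likelihood confidence region contains $P_h^\star$, and each member $P$ satisfies $\mathbb E_{\mu_h}\|P-P_h^\star\|_1^2\lesssim\log(H|\mathcal P_{\rm M}|/\delta)/n$.
- If the $\mu_h$-mean squared error of the robust backup is at most $\mathrm{Err}_h$ throughout the region, then $\mathrm{SubOpt}(\hat\pi)\le\sqrt{C^\star}\sum_h\sqrt{\mathrm{Err}_h}$.

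Substitution gives (2.1).

### B.2 Proof of Theorem 3.2

**The learner.** Put $L=\log(4nH/(p_{\min}\delta))$. For a triple $(h,s,a)$ seen $n_h(s,a)\ge1$ times, let $\hat P$ be its empirical row and set
$$\eta=\sqrt{\frac{3L}{p_{\min}n_h(s,a)}},\qquad b_h(s,a)=12H\eta .$$
Starting from $\hat V_{H+1}=0$, define
$$\hat q_h(s,a)=R_h(s,a)+\big(\sigma_{\hat P}(\hat V_{h+1})-b_h(s,a)\big)_+ .$$
For unseen triples put $\hat q_h=R_h$. Let $\hat V_h(s)=\max_a\hat q_h(s,a)$, which lies in $[0,H]$, and let $\hat\pi$ be greedy.

**Pessimism.** Condition on the state-action pairs at step $h$. The next states are then independent. Overall, at most $nH$ triples are seen, and each has at most $1/p_{\min}$ successors. The multiplicative Chernoff bound shows that, with probability at least $1-\delta/2$, every seen row $P$ with $\eta\le\frac12$ satisfies
$$(1-\eta)P\le\hat P\le(1+\eta)P .$$
We have $\rho>\rho_c\ge\mathrm{kl}(\frac14\|\frac1{16})>\frac16$. Lemma B.1, applied with $2\eta$, therefore gives
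$$|\sigma_{\hat P}(V)-\sigma_P(V)|\le b_h(s,a)\qquad\text{for all }0\le V\le H. \tag{B.1}$$
For $\eta>\frac12$ this inequality is trivial. Backward induction now gives $\hat V_h\le V_h^{\hat\pi}$.

**Counts.** Assume $n\ge8ML$, since otherwise the claimed bound exceeds $H$. By Theorem 3.1, every triple that $\pi^\star$ can reach has data mass at least $1/M$. There are at most $HM$ such triples. By the Chernoff bound, all of them are seen at least $n/(2M)$ times, except with probability $HMe^{-n/(8M)}\le\delta/2$. On these triples,
$$b_h\le\bar b:=12H\sqrt{6ML/(p_{\min}n)} .$$

**Comparison.** Let $e_h$ be the maximum of $V_h^{\pi^\star}-\hat V_h$ over the states that $\pi^\star$ can reach at step $h$. Perturbations do not enlarge supports, so (B.1) gives $e_h\le e_{h+1}+2\bar b$. Hence $\mathrm{SubOpt}(\hat\pi)\le e_1\le2H\bar b$. Since $24\sqrt6<60$, the theorem follows. ∎

## Appendix C. Proofs for the Walk

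**Lemma C.1 (Locally sparse graphs).** *Let $D,N\ge1$ and $\epsilon_0=1/(3D^2)$. There are permutations $\tau_1,\dots,\tau_D$ of $[N]$ with the following property. For sets $U,W\subseteq[N]$ of size at most $\epsilon_0N$, form the bipartite multigraph with left side $U$, right side $W$, and an edge $(u,j)$ from $u$ to $\tau_j(u)$ whenever $\tau_j(u)\in W$. Then each edge can be assigned to one of its endpoints so that every vertex receives at most four edges.*

*Proof.* Draw the permutations independently and uniformly. Let $|U|=|W|=k\le\epsilon_0N$. Any $4k$ given pairs $(u,j)$ all land in $W$ with probability at most $(k/N)^{4k}$. So the probability that some such $U,W$ span at least $4k$ edges is at most
$$\binom Nk^2\binom{Dk}{4k}\Big(\frac kN\Big)^{4k}\le\Big(\frac{e^6D^4k^2}{256N^2}\Big)^k\le5^{-k}.$$
The sum over $k\ge1$ is less than $1$. Fix permutations for which none of these events occurs.

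By enlarging the smaller side, any $U,W$ of size at most $\epsilon_0N$ span at most $4\max\{|U|,|W|\}$ edges. Some vertex on the larger side therefore has degree at most four. Assign its edges to it, delete it, and repeat. ∎

*Proof of Proposition 4.4.* At stage $t$, use Lemma C.1 with $N=2^t$. Fix a perturbation and write $x=x_t$. Let $w(u,j)$ be the probability of output $j$ given that the stage begins at $u$. For fixed $u$, the perturbed rows form a perturbation of the selector. Hence $w(u,j)\le m$ and $\sum_jw(u,j)\le1$. Put
$$y(v)=\sum_{(u,j):\,\tau_{t,j}(u)=v}x(u)w(u,j).$$
This sum has exactly $D$ terms.

Let $U=\{u:x(u)>1/(\epsilon_0N)\}$ and $W=\{v:y(v)>1/(\epsilon_0N)\}$. Both sets have size at most $\epsilon_0N$. Assign the edges between them as in Lemma C.1. Let $y_1$ be the contribution to $y$ of the edges assigned to their right endpoint, and $y_2$ that of the edges assigned to their left endpoint.

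Outside $W$ we have $y\le1/(\epsilon_0N)$. Edges from outside $U$ contribute at most $mD/(\epsilon_0N)$ to each coordinate. Thus, pointwise,
$$y\le\frac{1+mD}{\epsilon_0N}+y_1+y_2 .$$

Each coordinate of $y_1$ has at most four terms. Hölder's inequality gives
$$\|y_1\|_r^r\le4^{r-1}\sum_ux(u)^r\sum_jw(u,j)^r\le(4m)^{r-1}\|x\|_r^r .$$
Each coordinate of $y_2$ has at most $D$ terms, and each $u$ occurs in at most four terms overall. Hence
$$\|y_2\|_r^r\le4D^{r-1}m^r\|x\|_r^r .$$
Since $(r-1)/r=\alpha$, the hypotheses on $m$ give
$$\|y\|_r\le6D^3N^{-\alpha}+\big((4m)^\alpha+4mD^\alpha\big)\|x\|_r\le6D^3N^{-\alpha}+\tfrac14\|x\|_r .$$

The appended bit splits each mass $y(v)$ into two parts. However it is biased, $\|x_{t+1}\|_r\le\|y\|_r$. So $a_t=2^{\alpha t}\|x_t\|_r$ satisfies $a_0=1$ and $a_{t+1}\le12D^3+a_t/2$. This gives $a_t\le24D^3$. ∎

*Proof of Proposition 4.5.* By (4.1), the elimination selector meets the hypotheses of Proposition 4.4 for some $k=k(\rho,\alpha)$. Run its walk for $T$ stages. Part 1 is immediate.

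Under the nominal law, the selector is independent of the current string. Permutations preserve the uniform law, and the appended bit is fair. So the string is uniform at every stage, which proves part 2.

Let $\nu>0$ be the smallest nominal probability of a selector state. During stage $t$, a state is a pair $(u,\omega)$, where $\omega$ is a selector state. We have $d_P(u,\omega)\ge\nu2^{-t}$ and $\sum_\omega d_Q(u,\omega)=x_t(u)$. The same bounds hold at the final step, with $t=T$. Therefore
$$\|d_Q/d_P\|_{L^r(d_P)}\le(2^t/\nu)^\alpha\|x_t\|_r\le24D^3/\nu .$$
If $\alpha\le\frac12$, then $r\le2$ and $\|x_t\|_2\le\|x_t\|_r$. Hence
$$\sum_s\frac{d_Q(s)^2}{d_P(s)}\le\frac{2^t}{\nu}\|x_t\|_2^2\le\frac{(24D^3)^2}{\nu}\,2^{(1-2\alpha)T}.$$
This proves part 3. ∎

## Appendix D. Proofs of the Lower Bounds

### D.1 Hiding the Optimal Actions

Both families have actions $\{0,1,2\}$ and two absorbing states, *good* and *bad*. All other states are *live*. An *exit with parameter $p$* is a transition to bad with probability $p$ and to good otherwise. States that cannot occur at a given step receive self-loops at that step.

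Every trajectory will exit by step $\lceil H/2\rceil$. In each of the last $H'=\lfloor H/2\rfloor$ steps, the reward is $1$ at good and $0$ elsewhere. An exit with parameter $p$ is thus worth $H'(1-\varphi(p))$ in the worst case.

Certain pairs $z=(h,s)$ are *decision sites*. An instance is indexed by a vector $\theta$ with one entry $\theta_z\in\{1,2\}$ per site. At $z$, action $\theta_z$ exits with parameter $p_0-\Delta$, and the other action in $\{1,2\}$ exits with parameter $p_0$. Nothing else depends on $\theta$. In particular, the occupancies of live states do not. Put
$$v^\star=H'\big(1-\varphi(p_0-\Delta)\big),\qquad G=H'\big(\varphi(p_0)-\varphi(p_0-\Delta)\big).$$
Lemma A.1 gives $G\ge H\Delta/6$.

**Lemma D.1 (Testing).** *Suppose $\mu(z,1)+\mu(z,2)\le\xi$ at every site, and set*
$$\Delta=\min\Big\{\frac{p_0}2,\sqrt{\frac{p_0}{8n\xi}}\Big\}.$$
*If $\theta$ is uniformly random, every learner satisfies $\mathbb E[1-\hat\pi(\theta_z|z)]\ge\frac14$ at every site $z$.*

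*Proof.* Fix the other entries of $\theta$. Changing $\theta_z$ changes only the rows $(z,1)$ and $(z,2)$. For $p,p'\in\{p_0-\Delta,p_0\}$,
$$\mathrm{kl}(p\|p')\le\frac{(p-p')^2}{p'(1-p')}\le\frac{4\Delta^2}{p_0}.$$
By the chain rule, the two laws of the data have KL divergence at most $4n\xi\Delta^2/p_0\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two expected errors therefore sum to at least $\frac12$. ∎

### D.2 Proof of Theorem 3.3

**Construction.** Run the chain of Proposition 4.5, with zero rewards and with actions having no effect. Its $N$ final states are the decision sites. There, action $0$ exits with parameter $p_0$. For $A$ large enough, the condition $H\ge AT$ places all of this in the first half of the episode.

At every state, the behavior policy takes each of actions $1$ and $2$ with probability $1/K$, and takes action $0$ otherwise. Let $\pi^\star$ take $\theta_z$ at each site $z$ and action $1$ elsewhere.

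Only one step depends on $\theta$, so $|\mathcal P_{\rm M}|\le H2^N$. All positive transition probabilities are at least $\min\{1/A_0,p_0/2\}$.

**Coverage.** Every action has behavior probability at least $1/K$. So for any policy $\pi$ and perturbation $Q$,
$$\sum_{s,a}\frac{d^\pi_{Q,h}(s,a)^2}{\mu_h(s,a)}\le K\sum_s\frac{d^\pi_{Q,h}(s)^2}{\mu_h(s)} .$$
KL balls are convex. Up to the decision step, the state process under $(\pi,Q)$ is therefore a perturbation of the chain, and the last sum is at most $A_0N^{1-2\alpha}$. After that step, good and bad each have data mass at least $p_0/2$, and the sum is at most $2/p_0$. This proves $C^{\rm all}\le AKN^{1-2\alpha}$.

Up to the decision step, $\mu_h(s)=d^{\pi^\star}_{P^\star,h}(s)$. After it, $\mu_h(s)\le2d^{\pi^\star}_{P^\star,h}(s)$. Hence $B\le2/K\le1$.

**Risk.** The robust value of $\pi^\star$ is $v^\star$. Consider the perturbation that leaves the chain unchanged and raises each exit parameter $p$ to $\varphi(p)$. Under it, a policy $\pi$ has value
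$$v^\star-\frac GN\sum_z\big(1-\pi(\theta_z|z)\big).$$
So $\pi^\star$ is optimal, and the subtracted term is a lower bound on $\mathrm{SubOpt}(\pi)$. Lemma D.1 with $\xi=2/(KN)$ shows that the risk is at least
$$\frac G4\ge\frac H{24}\min\Big\{\frac{p_0}2,\sqrt{\frac{p_0KN}{16n}}\Big\}.$$
Enlarging $A$ completes the proof. ∎

**Remark D.2 (Expert data).** Corollary 3.4 also holds when restricted to expert data. In the construction above, take $\pi^{\rm b}=\pi^\star$, unknown to the learner, and $\Delta=p_0/2$. Then $C^\star\le AN^{1-2\alpha}$. If $n\le N/2$, at least half of the sites are unvisited, and their entries $\theta_z$ are still uniform given the data. The expected suboptimality is again at least $G/4$.

### D.3 Proof of Theorem 3.5

Here the optimal policy rarely completes the walk in the nominal environment, but it usually does so under a perturbation. The behavior policy covers the states of the walk by a separate action. Throughout, $H$ is sufficiently large in terms of $\rho$.

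**Parameters.** Let $\lambda=\lceil\log H\rceil$, and let $w$ be the least integer with $2^w\ge1024\lambda$. Put $D=\lambda2^w\le2048\lambda^2$. The waiting selector has $m=2^{-w}$, so $(4m)^{1/2}\le\frac18$ and $m\sqrt D\le\frac1{32}$. Proposition 4.4 with $\alpha=\frac12$ gives, under every perturbation,
$$2^t\|x_t\|_2^2\le\Gamma:=(24D^3)^2 . \tag{D.1}$$
Put $g=\lceil\log_2(D+2)\rceil$. Let $w'$ be the largest integer with $2^{w'}(w'+1)\le H/8$, and put $J=2^{w'}$. Then $J\gtrsim H/\log H$.

**The main chain.** Encode the selector states of each layer by distinct strings in $\{0,1\}^g$, using $0^g$ for the initial state. The main chain has three phases.

1. Starting from the empty string, it appends $g$ zeros, one per step.
2. It runs $T$ stages of the walk. During stage $t$, the state is a string of length $g+t$, consisting of the selector code and $u$.
3. It keeps $u\in\{0,1\}^T$ fixed and runs $J$ rounds of $w'+1$ steps. Each round tosses $w'$ coins, and the first $g$ bits record whether a tail has occurred. The state reached after $w'$ heads is a decision site. From the other state, the last step of the round starts the next round.

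If a selector outputs $\bot$, or if all $J$ rounds fail, the main chain exits with parameter $p_0-\Delta$.

A stage has $wD+1=o(\log^3H)$ transitions. Each phase therefore takes at most $H/8$ steps. Let $\ell_h$ be the length of the string at step $h$, so that $\ell_1=0$ and $\ell_{h+1}-\ell_h\in\{0,1\}$.

**The MDP.** All strings of length $\ell_h$ are live states at step $h$. Away from decision sites, actions $1$ and $2$ act as follows.

- Action $1$ follows the main chain. At strings that the main chain does not use, it exits with parameter $p_0-\Delta$.
- Action $2$ exits with parameter $p_0$.

At every live state, action $0$ keeps the string and appends a fair bit if $\ell_{h+1}>\ell_h$. At the last live step, it exits with parameter $p_0$ instead.

In the first $\lceil H/2\rceil$ steps the reward is $1$, except that action $0$ at a live state earns $0$. Let $\pi^\star$ take $\theta_z$ at each site $z$ and action $1$ elsewhere.

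Each step has at most $N$ sites, so $|\mathcal P_{\rm M}|\le H2^N$. All positive transition probabilities are at least $p_0/2$.

**The behavior policy.** Let $K\ge4H$, to be fixed below. At absorbing states the behavior policy is uniform. At live states other than sites, it takes each of actions $1$ and $2$ with probability $1/K$. At a site $z$ at step $h$, it takes each of them with probability
$$\frac{2^{-\ell_h}}{2KJ^2\mu_h(z)} .$$
The remaining probability goes to action $0$.

This is well defined by induction on $h$. Suppose action $0$ has probability at least $1-2/K$ at all earlier live states. Counting only the paths that use action $0$ throughout gives
$$\mu_h(s)\ge(1-2/K)^H2^{-\ell_h}\ge\tfrac12\,2^{-\ell_h}\qquad\text{for every live state }s. \tag{D.2}$$
The probabilities prescribed at sites are then at most $1/K$, which continues the induction. This policy does not depend on $\theta$.

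**Coverage.** Fix a step and a perturbation. We split the sum that defines $C^\star$ into three parts.

- *Live states other than sites.* By (D.2), their optimal actions have data mass at least $2^{-\ell_h}/(2K)$. During stage $t$, the total occupancy of the states with a given $u$ is at most $x_t(u)$. The same holds in the third phase with $t=T$. By (D.1), these states contribute at most $2K2^g\Gamma$. In the first phase this bound is immediate.

- *Sites.* Each perturbed coin shows heads with conditional probability at most $\frac12$. So the site with string $u$ has occupancy at most $x_T(u)/J$. Its optimal action has data mass $2^{-g-T}/(2KJ^2)$. By (D.1), the sites contribute at most $2K2^g\Gamma$.

- *Absorbing states.* Action $2$ at the first step gives each absorbing state-action pair data mass at least $p_0/(3K)$ at all later steps. These states contribute at most $3K/p_0$.

Since $2^g\Gamma=O(D^7)=O(\log^{14}H)$, we obtain $C^\star\le A_1K\log^{14}H$ for some $A_1=A_1(\rho)$. Set $K=C/(A_1\log^{14}H)$. Then $C^\star\le C$, and $K\ge4H$ because $C\ge H^2$.

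**Risk.** The policy $\pi^\star$ never takes action $0$ and always exits with parameter $p_0-\Delta$. Its robust value is therefore $\lceil H/2\rceil+v^\star$.

Let $Q^\circ$ be the perturbation that makes all coins fair, raises each exit parameter $p$ to $\varphi(p)$, and changes nothing else. Under $Q^\circ$, a policy $\pi$ has value
$$\lceil H/2\rceil+v^\star-\mathbb E[\text{number of uses of action }0\text{ at live states}]-G\,\mathbb P(\text{exit with nominal parameter }p_0).$$
Thus $\pi^\star$ is optimal. Any departure from $\pi^\star$ at a live state either uses action $0$ or exits with parameter $p_0$. Hence
$$\mathrm{SubOpt}(\pi)\ge\min\{1,G\}\;\mathbb P_{\pi,Q^\circ}(\text{some departure}).$$

The probability of no departure is the mean, over trajectories of $(\pi^\star,Q^\circ)$, of the product of $\pi_h(\pi_h^\star(s_h)|s_h)$ over live steps. Each such trajectory visits at most one site. Therefore
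$$\mathbb P_{\pi,Q^\circ}(\text{some departure})\ge\sum_zd^{\pi^\star}_{Q^\circ}(z)\big(1-\pi(\theta_z|z)\big),$$
where the weights $d^{\pi^\star}_{Q^\circ}(z)$ do not depend on $\theta$.

Under $Q^\circ$, each stage outputs $\bot$ with probability at most $e^{-\lambda}\le1/H$. Each round of the third phase succeeds with probability $1/J$. So
$$\sum_zd^{\pi^\star}_{Q^\circ}(z)\ge(1-T/H)(1-e^{-1})\ge\tfrac12 .$$
Apply Lemma D.1 with $\xi=1/(KJ^2N)$. The risk is at least
$$\frac18\min\{1,G\}\ge\frac18\min\Big\{1,\ \frac{Hp_0}{12},\ \frac{HJ}6\sqrt{\frac{p_0KN}{8n}}\Big\}.$$
For large $H$ we have $Hp_0\ge12$. Finally, $HJ\sqrt K\ge c'H^2\sqrt C/\log^8H$ for some $c'=c'(\rho)>0$. This gives the stated bound. ∎
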